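\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\renewcommand{\baselinestretch}{1.1}
\newtheorem{theo}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newenvironment{prof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\def\E{{\rm E}}
\def\var{{\rm Var}}
\def\P{{\rm Pr}}
\def\dd{\,{\rm d}}
\def\Fb{\bar F}

\begin{document}
\title{Poisson domination and a local limit theorem for records from non-stationary populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the records of independent observations with densities, without a parametric model for the way the populations change. If the populations increase in the hazard rate order, we prove that the record values are dominated, in the directionally convex order, by the Poisson process with the same intensity. For families with a common support, this property, required along every nondecreasing parameter sequence, characterizes the hazard rate order. Under the weaker assumption that no hazard rate exceeds $K$ times an earlier one, the moment generating function of the number of records has no zeros in a disc depending only on $K$. In this setting we obtain a Berry--Esseen bound of optimal order, a local limit theorem, and a necessary and sufficient condition for asymptotic normality. The same condition yields limit laws for the $n$th record time and value. For exponential populations with means $j^\alpha$, $\alpha>0$, we show that the dynamically selected parameter has a lognormal limit.
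\end{abstract}

\textbf{Keywords:} Berry--Esseen bound, Directionally convex order, General record models, Hazard rate order, Local limit theorem, Selected population.

\section{Introduction}

Records of temperature, rainfall and athletic performance come from populations that change with time, usually in a way that is not known. To judge whether an observed number of records is surprising, one needs its distribution under such a change.

Let $X_1,X_2,\ldots$ be independent, where $X_j$ has density $f_j$, cdf $F_j$ and survival function $\Fb_j=1-F_j$. Put $M_0=-\infty$, $M_j=\max\{X_1,\ldots,X_j\}$, $I_j=I(X_j>M_{j-1})$ and $p_j=\E(I_j)$. The number of records up to time $n$ with values in a Borel set $B$ is
\[N_n(B)=\sum_{j=1}^n I_j\,I(X_j\in B).\]
We write $N_n=N_n(\mathbb R)$, $\mu_n=\E(N_n)$ and $\sigma_n^2=\var(N_n)$. The $n$th record time is $T_n$ and the $n$th record value is $U_n=X_{T_n}$.

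For identically distributed observations the theory rests on two facts: the $I_j$ are independent (R\'enyi, 1962), and the record values form a Poisson process (Shorrock, 1972). See Arnold et al. (1998) for an account. Independence survives in the $F^\alpha$ scheme of Yang (1975) and Nevzorov (1985), whose limit theory is given by Doukhan et al. (2013). He and Borovkov (2019) extend that theory to sequences whose upper tails are close to such a scheme, and they point out the need for results beyond special cases. For linear trends, and for random trends with stationary increments, limit theorems follow from an underlying stationary structure (Ballerini and Resnick, 1985, 1987; Borovkov, 1999; Gouet et al., 2015). Bai et al. (2003) give Berry--Esseen bounds for a related count, the number of maxima of a uniform sample from a planar region. For populations of growing scale, Krug (2007) found by simulation that $\sigma_n^2$ falls below $\mu_n$, and asked for an analytic explanation. The record indicators themselves can be positively or negatively correlated (Wergen et al., 2011).

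Amini and Nematollahi (2015) take a different view. They let $F_j=F_{\theta_j}$, leave the sequence $(\theta_j)$ unspecified, and estimate the dynamically selected parameter $\theta_{[n]}=\theta_{T_n}$ by the U-V method of Robbins (1988). They also seek the limit law of $U_n$ for a general sequence, but their argument relies on the independence properties of the $F^\alpha$ scheme (see Remark \ref{source} below). Thus their setting calls for a distribution theory of records which uses neither independence of the indicators nor a formula for the trend.

We develop such a theory under the following condition, in which $K\ge1$ is a constant:
\begin{equation}\label{H}
f_k(x)\Fb_j(x)\le K f_j(x)\Fb_k(x)\quad\mbox{for all $j<k$ and almost all $x$.}\tag{${\rm H}_K$}
\end{equation}
It says that no hazard rate $f_k/\Fb_k$ exceeds $K$ times an earlier one. Condition $({\rm H}_1)$ means that the populations improve in the hazard rate order, at an arbitrary and possibly irregular pace. For $K>1$ they may also deteriorate by a bounded amount. We prove a substitute for each of the two classical facts.

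First, under $({\rm H}_1)$ the record values are dominated, in the directionally convex order, by the Poisson process with the same intensity (Theorem \ref{dom}). In particular $\sigma_n^2<\mu_n$, counts in disjoint sets of levels have nonpositive covariance, and the Poisson Chernoff bounds hold for every $n$. For ordered families with a common support, the hazard rate order is also necessary (Theorem \ref{conv}).

Second, under \eqref{H} the count $N_n$ obeys the estimates that hold for sums of independent indicators. Its variance is of the order of $\sum_{j\le n}p_j(1-p_j)$, its Kolmogorov distance from the normal law is $O(\sigma_n^{-1})$, and its point probabilities differ from the normal density by $O(\sigma_n^{-2})$. All constants depend only on $K$ (Theorems \ref{var} and \ref{llt}). It follows that, under \eqref{H}, $N_n$ is asymptotically normal if and only if $\sum_j\P(X_{j+1}<X_j)=\infty$. To our knowledge, these results are new even for exponential populations with an arbitrary increasing sequence of means.

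Our starting point is the U-V identity of Amini and Nematollahi (2015, Lemma 2), applied to the number of later records that a new record suppresses. Martingales have been used for record counts of identically distributed observations by Gouet et al. (2007). The comparison with the Poisson process is a replacement argument of Lindeberg type. The use of zero-free regions follows, among others, Lebowitz et al. (2016), and the majorant in Lemma \ref{far} is modelled on the method of Dolgopyat (1998).

Section 2 describes the models and a martingale decomposition. Poisson domination is proved in Section 3. Sections 4 and 5 treat the variance and the generating function, and Section 6 contains the limit theorems. Section 7 applies them to broadening populations and to $\theta_{[n]}$.

\section{The models and a decomposition of the record count}

For positive parameters $\theta_j$, let $\rho=\sup_{j\le k}\theta_j/\theta_k$. This number equals 1 for a nondecreasing sequence. It is finite for every sequence with values in a compact subset of $(0,\infty)$.

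\medskip\noindent{\bf Model 1:} Let $X_j\sim{\rm Gamma}(p,\theta_j)$, with scale $\theta_j$. The reciprocal of the hazard rate at $x$ is $x\int_0^\infty(1+s)^{p-1}e^{-sx/\theta_j}\dd s$, which increases with $\theta_j$. Rescaling $s$ shows that \eqref{H} holds with $K=\rho^{\max\{1,p\}}$.

\medskip\noindent{\bf Model 2:} Let $\Fb_j=\bar G^{1/\theta_j}$ for an absolutely continuous cdf $G$. In this proportional hazard rate family, \eqref{H} holds with $K=\rho$.

\medskip
Condition $({\rm H}_1)$ also holds, for every nondecreasing sequence $(\theta_j)$, in the following families (see Shaked and Shanthikumar, 2007, Chapter 1):
\begin{description}
\item 1. families with increasing likelihood ratio;
\item 2. location families with increasing hazard rate, such as the normal;
\item 3. scale families on $(0,\infty)$ whose hazard rate $r$ has $xr(x)$ nondecreasing, such as the uniform, Weibull and Pareto.
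\end{description}

Statements about the first $n$ observations will use \eqref{H} only for $j<k\le n$. Fix $n$ and a Borel set $B$ with indicator $\xi$. Write $N=N_n(B)$, $\mu=\E(N)$ and $\sigma^2=\var(N)$. For $0\le j\le n$ and $-\infty\le u<\infty$, define
\[\gamma_j(x)=\sum_{k=j+1}^n f_k(x)\prod_{j<i<k}F_i(x),\qquad g_j(u)=\int_u^\infty\xi\gamma_j\dd x.\]
Thus $\gamma_j$ is the intensity of the record values of $X_{j+1},\ldots,X_n$, and
\begin{equation}\label{rec}
\gamma_n=0,\qquad \gamma_{j-1}=f_j+F_j\gamma_j.
\end{equation}
Put
\[J_j=I_j\,\xi(X_j),\qquad A_j=g_j(M_{j-1})-g_j(M_j)\ge0.\]
The observation $X_j$ contributes $J_j$ to $N$, and $A_j$ is the expected number of later records in $B$ that it suppresses. When we consider the $j$th step, $\E_u$ and $\var_u$ refer to integration over $X_j$ with $M_{j-1}$ set equal to $u$. Let
\[Q_j(u)=\E_u(J_j)=\int_u^\infty\xi f_j\dd x,\qquad b_j=Q_j(1-Q_j),\qquad v_j(u)=\var_u(J_j-A_j).\]

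\begin{lem}\label{mart}
The variables $Y_j=J_j+g_j(M_j)-g_{j-1}(M_{j-1})$ are martingale differences with conditional variances $v_j(M_{j-1})$, and $N-\mu=\sum_{j\le n}Y_j$. In particular,
\[\sigma^2=\sum_{j=1}^n\E\,v_j(M_{j-1}).\]
\end{lem}
\begin{prof}
Fubini's theorem gives the U-V identity
\begin{equation}\label{uv}
\E_u(A_j)=\int_u^\infty\xi\gamma_j\Fb_j\dd x.
\end{equation}
By \eqref{rec}, $\E_u(J_j-A_j)=g_{j-1}(u)-g_j(u)$. Hence $Y_j$ is $J_j-A_j$ minus its conditional mean. The sum of the $Y_j$ telescopes to $N-g_0(-\infty)$, and so $g_0(-\infty)=\mu$.
\end{prof}

The next lemma collects the consequences of \eqref{H} for a single step.

\begin{lem}\label{step}
Under \eqref{H}, the following hold:
\begin{description}
\item (i) $\Fb_i\gamma_j\le Kf_i$ almost everywhere, for $1\le i\le\min\{j+1,n\}$;
\item (ii) $g_j(u)-g_j(x)\le K\log(\Fb_j(u)/\Fb_j(x))$, for $j\ge1$, $x>u$ and $\Fb_j(x)>0$;
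\item (iii) $\E_u(A_j)\le K\E_u(J_j)$, and $\E_u(A_j-c)_+^m\le mK\,\E_u(A_j-c)_+^{m-1}$ for $c\ge0$, $m\ge2$;
\item (iv) $b_j(u)\le4Kv_j(u)$ and $\var_u(J_j)+\var_u(A_j)\le13Kv_j(u)$.
\end{description}
\end{lem}
\begin{prof}
By \eqref{H},
\[\Fb_i\gamma_j\le Kf_i\sum_{k=j+1}^n\Fb_k\prod_{j<l<k}F_l=Kf_i\Big(1-\prod_{l=j+1}^nF_l\Big).\]
This proves (i), and (ii) follows by integration. The first part of (iii) follows from \eqref{uv} and (i). Writing $a(x)=g_j(u)-g_j(x)$, we have
\[\E_u(A_j-c)_+^m=\int_u^\infty m(a(x)-c)_+^{m-1}\xi\gamma_j\Fb_j\dd x,\]
and (i) gives the second part.

For the first part of (iv) we may assume $0<Q_j(u)<1$. Since $Q_j\le\Fb_j$, part (i) gives $\xi\gamma_j\le K\xi f_j/Q_j$ wherever $Q_j>0$. Hence $a(x)\le K\log(Q_j(u)/Q_j(x))$. Given $J_j=1$, the variable $\log(Q_j(u)/Q_j(X_j))$ is standard exponential. Let $(J',A')$ be an independent copy of $(J_j,A_j)$. On $\{J_j=1,J'=0\}$ we have $(J_j-A_j)-(J'-A')\ge1-A_j$. Using also the symmetric event, we obtain
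\[v_j(u)\ge b_j(u)\int_0^{1/K}(1-Ks)^2e^{-s}\dd s\ge b_j(u)\,\frac{1-2/e}{K}\ge\frac{b_j(u)}{4K}.\]
Finally, $\var_u(J_j)=b_j(u)$, and the triangle inequality for standard deviations gives $\var_u(A_j)\le(1+2\sqrt K)^2v_j(u)\le9Kv_j(u)$.
\end{prof}

\section{Poisson domination of the record values}

For a function $h$ on $\{0,1,\ldots\}^r$, let $\Delta_ah({\bf k})=h({\bf k}+{\bf e}_a)-h({\bf k})$. The function is {\em directionally convex} if $\Delta_a\Delta_bh\ge0$ for all $a,b$, including $a=b$. For $r=1$ this is ordinary convexity. The resulting order on point processes is studied by B{\l}aszczyszyn and Yogeshwaran (2009).

\begin{theo}\label{dom}
Assume $({\rm H}_1)$. Let $B_1,\ldots,B_r$ be disjoint Borel sets, and let $P_1,\ldots,P_r$ be independent Poisson variables with $\E(P_a)=\E\,N_n(B_a)$. Then, for every directionally convex $h$ of at most exponential growth,
\[\E\,h(N_n(B_1),\ldots,N_n(B_r))\le\E\,h(P_1,\ldots,P_r).\]
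\end{theo}
\begin{prof}
For ${\bf y}\in[0,\infty)^r$, let ${\bf P}_{\bf y}$ have independent Poisson coordinates with means $y_a$. Put $\Psi({\bf k},{\bf y})=\E\,h({\bf k}+{\bf P}_{\bf y})$, and let ${\bf D}$ be the gradient of $\Psi$ in ${\bf y}$. Differentiating the Poisson probabilities gives
\[D_a({\bf k},{\bf y})=\Psi({\bf k}+{\bf e}_a,{\bf y})-\Psi({\bf k},{\bf y}),\qquad
\frac{\partial D_a}{\partial y_b}=\E\,\Delta_a\Delta_bh({\bf k}+{\bf P}_{\bf y})\ge0.\]
Let $\boldsymbol\xi$ be the vector of indicators of the sets $B_a$, let ${\bf g}_j(u)=\int_u^\infty\boldsymbol\xi\gamma_j\dd x$, and let ${\bf N}_j$ have coordinates $N_j(B_a)$. Define
\[S_j=\Psi({\bf N}_j,{\bf g}_j(M_j)).\]
Then $S_0$ is the right side of the asserted inequality and $S_n=h({\bf N}_n)$. It suffices to show that $(S_j)$ is a supermartingale.

By \eqref{rec} and Lemma \ref{step}(i) with $K=1$,
\[d_j:=\gamma_{j-1}-\gamma_j=f_j-\Fb_j\gamma_j\ge0.\]
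Condition on the past, with ${\bf N}_{j-1}={\bf k}$ and $M_{j-1}=u$. If $X_j\le u$, then $S_j=\Psi({\bf k},{\bf g}_j(u))$. If $X_j=x>u$, then
\[S_j-\Psi({\bf k},{\bf g}_j(u))=\boldsymbol\xi(x)\cdot{\bf D}({\bf k},{\bf g}_j(x))-\int_u^x\boldsymbol\xi(s)\cdot{\bf D}({\bf k},{\bf g}_j(s))\,\gamma_j(s)\dd s.\]
Integrating against $f_j$ and using Fubini's theorem, we get
\begin{align*}
\E_u(S_j)-\Psi({\bf k},{\bf g}_j(u))&=\int_u^\infty\boldsymbol\xi(x)\cdot{\bf D}({\bf k},{\bf g}_j(x))\,d_j(x)\dd x\\
&\le{\bf D}({\bf k},{\bf g}_j(u))\cdot({\bf g}_{j-1}(u)-{\bf g}_j(u))\\
&\le\Psi({\bf k},{\bf g}_{j-1}(u))-\Psi({\bf k},{\bf g}_j(u)).
\end{align*}
Both inequalities hold because ${\bf D}$ is nondecreasing in ${\bf y}$, $d_j\ge0$, and ${\bf g}_j(x)\le{\bf g}_j(u)\le{\bf g}_{j-1}(u)$ coordinatewise for $x>u$. Thus $\E_u(S_j)\le S_{j-1}$.
\end{prof}

\begin{corollary}\label{cor}
Assume $({\rm H}_1)$ and let $N=N_n(B)$ have mean $\mu>0$. Then:
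\begin{description}
\item (i) $\var(N)\le\mu$, and ${\rm Cov}(N,N_n(B'))\le0$ whenever $B\cap B'=\emptyset$;
\item (ii) $e^{-\mu}(e\mu/x)^x$ bounds $\P(N\ge x)$ for $x\ge\mu$, and $\P(N\le x)$ for $0<x\le\mu$;
\item (iii) for $B=\mathbb R$,
\begin{equation}\label{def}
\mu_n-\sigma_n^2=\sum_{j=1}^n\E\left[2A_j\frac{d_j(X_j)}{f_j(X_j)}+\Big(\int_{M_{j-1}}^\infty d_j\dd x\Big)^2\right]>0.
\end{equation}
\end{description}
\end{corollary}
\begin{prof}
For (i) take $h=k^2$ and $h=k_1k_2$. For (ii) take $h=e^{tk}$, apply Markov's inequality and optimize over $t$. For (iii) take $h=k^2$, so that $\Psi=(k+y)^2+y$. The two terms in \eqref{def} are then exactly the expected losses in the two inequalities of the preceding proof. The term $j=n$ equals $\E\,\Fb_n(M_{n-1})^2$. It is positive because $({\rm H}_1)$ implies $\Fb_n\ge\Fb_i$ for $i<n$.
\end{prof}

The following converse shows that the hazard rate order is the exact condition.

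\begin{theo}\label{conv}
Let $\{F_\theta\}$ be absolutely continuous distributions with a common support, indexed by a real parameter. The following are equivalent:
\begin{description}
\item (a) the family is increasing in the hazard rate order;
\item (b) the conclusion of Theorem \ref{dom} holds for all $n$ and all nondecreasing $(\theta_j)$;
\item (c) $\var\,N_n(B)\le\E\,N_n(B)$ for all $n$, all intervals $B$ and all nondecreasing $(\theta_j)$.
\end{description}
\end{theo}
\begin{prof}
Only the implication from (c) to (a) remains. Take $\theta_1<\theta_2=\theta_3=\cdots$. Let $x$ be a Lebesgue point of $f_1$ and $f_2$ with $f_2(x)>0$ and $0<F_i(x)<1$ for $i=1,2$. By the common support assumption, almost every point with $f_2(x)>0$ is of this kind. Put $r=f_2(x)/\Fb_2(x)$ and $B=(x,x+\delta]$, and let $N^*=\lim_nN_n(B)$. By (c) and monotone convergence,
\[\E(N^*(N^*-1))\le(\E N^*)^2.\]
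The record values of $X_2,X_3,\ldots$ form a Poisson process with intensity $f_2/\Fb_2$. So if $X_1\le x$, then $N^*$ is Poisson with mean $r\delta+o(\delta)$. If $X_1=y\in B$, then $N^*-1$ is Poisson with mean $r(x+\delta-y)+o(\delta)$, uniformly in $y$. Otherwise $N^*=0$. With $c=rF_1(x)+f_1(x)>0$, we obtain
\[\E(N^*)=c\delta+o(\delta),\qquad\E(N^*(N^*-1))=rc\delta^2+o(\delta^2).\]
Letting $\delta\to0$ gives $r\le c$, that is, $f_2(x)\Fb_1(x)\le f_1(x)\Fb_2(x)$.
\end{prof}

\begin{remark}{\rm
Under $({\rm H}_1)$, $N_n$ need not have the law of a sum of independent indicators. Let $X_j-j\log4$ be standard exponential. Direct integration gives $\P(N_3=1)=11/384$ and $\P(X_{j+1}<X_j)=1/8$. Hence $\P(N_3=2)\le1/4$ and $\P(N_3=3)\ge3/4$, so that $\E(z^{N_3})$ has two non-real zeros.
}\end{remark}

\section{Evaluation of the variance}

We return to a general $K$. Let
\[V_n=\sum_{j=1}^np_j(1-p_j),\qquad W_n=\sum_{j=1}^n\E\big(F_j(M_{j-1})\Fb_j(M_{j-1})\big).\]
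The first sum is the variance that $N_n$ would have if the indicators were independent. The second equals $\sum_j\E\,b_j(M_{j-1})$ for $B=\mathbb R$.

\begin{theo}\label{var}
Under \eqref{H}, we have:
\begin{description}
\item (i) $\var\,N_n(B)\le3K^2\,\E\,N_n(B)$ for every Borel set $B$;
\item (ii) $V_n\le3KW_n$ and $V_n/(12K^2)\le\sigma_n^2\le10K^2V_n$;
\item (iii) $\var(N_n-N_k)\le3K^2(\mu_n-\mu_k)+4K^2$ for $1\le k\le n$.
\end{description}
\end{theo}
\begin{prof}
By Lemma \ref{step}(iii),
\begin{equation}\label{A2}
\E_u(A_j^2)\le2K\E_u(A_j)\le2K^2\E_u(J_j).
\end{equation}
Thus $v_j(u)\le\E_u(J_j+A_j^2)\le3K^2\E_u(J_j)$, and (i) follows from Lemma \ref{mart}.

From now on let $B=\mathbb R$ and $G_j=F_1\cdots F_j$, with $G_0=1$. By \eqref{uv},
\[\sum_j\E(A_j)=\sum_j\int G_{j-1}\Fb_j\gamma_j\dd x=\sum_{k=2}^nq_k,\qquad
q_k=\int f_k\sum_{j<k}\Fb_j\prod_{i<k,\,i\ne j}F_i\dd x.\]
Here $q_k$ is the probability that exactly one predecessor exceeds $X_k$, so $q_k\le1-p_k$. By \eqref{H}, also $q_k\le K\int\Fb_kG_{k-1}'\dd x=Kp_k$. Therefore
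\[q_k=p_kq_k+(1-p_k)q_k\le(1+K)p_k(1-p_k).\]
Since $v_j(u)\le2b_j(u)+4K\E_u(A_j)$ and $\E\,b_j(M_{j-1})\le p_j(1-p_j)$, we get $\sigma_n^2\le(2+4K(1+K))V_n\le10K^2V_n$.

For the lower bound, let $j\ge2$ and $G=G_{j-1}$. We have $G'\ge G\sum_{i<j}f_i$ and $\sum_{i<j}\Fb_i\ge1-G$. So \eqref{H} gives $f_jG(1-G)\le K\Fb_jG'$, and
\begin{align*}
\var\,F_j(M_{j-1})&=2\iint_{x<y}G(x)(1-G(y))f_j(x)f_j(y)\dd x\dd y\\
&\le2\int F_jf_jG(1-G)\dd y\le2K\,\E\,b_j(M_{j-1}).
\end{align*}
As $p_j(1-p_j)=\E\,b_j(M_{j-1})+\var\,F_j(M_{j-1})$, we obtain $V_n\le3KW_n$. Lemma \ref{step}(iv) gives $W_n\le4K\sigma_n^2$, which completes (ii).

For (iii), write $N_n-N_k=g_k(M_k)+\sum_{j>k}Y_j$. The two parts are uncorrelated, and the sum has variance at most $3K^2(\mu_n-\mu_k)$. By Lemma \ref{step}(i), the argument just used gives $\gamma_kG_k(1-G_k)\le KG_k'$. Hence $g_k(M_k)$ is a $K$-Lipschitz function of $\log\{G_k(M_k)/(1-G_k(M_k))\}$. The latter variable is logistic, with variance $\pi^2/3<4$.
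\end{prof}

\section{Zeros of the generating function}

For complex $t$ and real $\lambda\ge0$, define functions on $[-\infty,\infty)$ by $\psi_n=1$ and
\begin{equation}\label{psi}
\psi_{j-1}(u)=e^{-\lambda b_j(u)}\left\{F_j(u)\psi_j(u)+\int_u^\infty e^{t\xi}\psi_jf_j\dd x\right\}.
\end{equation}
They are bounded and absolutely continuous. The expression in braces is $\E_u(e^{tJ_j}\psi_j(M_j))$, and its derivative is
\begin{equation}\label{der}
F_j\psi_j'-(e^t-1)\xi f_j\psi_j.
\end{equation}
For $\lambda=0$ we have $\psi_0(-\infty)=\E(e^{tN})$. The parameter $\lambda$ is needed only for the local limit theorem.

\begin{lem}\label{pert}
Assume \eqref{H} and $\varepsilon:=|t|+\lambda\le1/(20K^2)$. Then $\psi_j=e^{L_j}$, where $L_n=0$ and, with the principal logarithm,
\[L_{j-1}=L_j-\lambda b_j+\log(1+\eta_j),\qquad|\eta_j|\le\frac{\Fb_j}{4K},\qquad|L_j'|\le3\varepsilon\xi\gamma_j.\]
Moreover,
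\begin{equation}\label{main}
\Big|L_0(-\infty)-t\mu+\lambda\sum_j\E\,b_j(M_{j-1})\Big|\le500K\varepsilon^2\sigma^2.
\end{equation}
\end{lem}
\begin{prof}
We use backward induction. Suppose that $\psi_j=e^{L_j}$ with $|L_j'|\le3\varepsilon\xi\gamma_j$. The braces in \eqref{psi} equal $\psi_j(u)(1+\eta_j(u))$, where
\[\eta_j(u)=\int_u^\infty\big(e^{t\xi(x)+L_j(x)-L_j(u)}-1\big)f_j(x)\dd x.\]
By Lemma \ref{step}(ii), the exponent has modulus at most $\varepsilon+3K\varepsilon\log(\Fb_j(u)/\Fb_j(x))$. Therefore
\[|\eta_j(u)|\le\Fb_j(u)\Big(\frac{e^\varepsilon}{1-3K\varepsilon}-1\Big)\le5K\varepsilon\Fb_j(u)\le\frac{\Fb_j(u)}{4K},\]
and $L_{j-1}$ is well defined. By \eqref{der},
\[L_{j-1}'=-\lambda b_j'+\frac{F_jL_j'-(e^t-1)\xi f_j}{1+\eta_j}.\]
Now $|b_j'|\le\xi f_j$ and $|e^t-1|+\lambda\le2\varepsilon$. Using \eqref{rec}, and then $\Fb_j\gamma_{j-1}\le Kf_j$, we get
\[|L_{j-1}'|\le\varepsilon\xi\,\frac{3F_j\gamma_j+2f_j}{1-\Fb_j/(4K)}=\varepsilon\xi\,\frac{3\gamma_{j-1}-f_j}{1-\Fb_j/(4K)}\le3\varepsilon\xi\gamma_{j-1}.\]
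This closes the induction.

To prove \eqref{main}, put $Z_j=tJ_j+L_j(M_j)-L_j(M_{j-1})$, so that $\E_u(e^{Z_j})=1+\eta_j(u)$. Let $R_j(u)=\log(1+\eta_j(u))-\E_u(Z_j)$. We have
\[L_{j-1}(M_{j-1})-L_j(M_j)-tJ_j+\lambda b_j(M_{j-1})=\log(1+\eta_j(M_{j-1}))-Z_j.\]
Summing and taking expectations shows that the left side of \eqref{main} equals $|\sum_j\E\,R_j(M_{j-1})|$.

Fix $j$ and $u$, omit them from the notation, and let primes now denote independent copies. The bound on the derivative of $L_j$ gives $|Z-Z'|\le3\varepsilon(|J-J'|+|A-A'|)$. Applying Lemma \ref{step}(iii) repeatedly with $c=A'$, we find, for $m\ge2$,
\[\E|A-A'|^m=2\E(A-A')_+^m\le m!\,K^{m-2}\E(A-A')_+^2=m!\,K^{m-2}\var(A).\]
Also $\E|J-J'|^m=2\var(J)$. By Jensen's inequality and Lemma \ref{step}(iv),
\[\E|Z-\E Z|^m\le\E|Z-Z'|^m\le\tfrac12(6\varepsilon)^m\,m!\,K^{m-2}\cdot13Kv.\]
Consequently,
\[|e^R-1|=|\E\,e^{Z-\E Z}-1|\le\frac{234K\varepsilon^2v}{1-6K\varepsilon}\le335K\varepsilon^2v.\]
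Since $|R|\le\log(4/3)+4K\varepsilon\le1/2$, we have $|e^R-1|\ge0.7|R|$. Thus $|R|\le500K\varepsilon^2v$, and Lemma \ref{mart} completes the proof.
\end{prof}

\begin{theo}\label{zero}
Under \eqref{H}, for every $n$ and every Borel set $B$, the function $\E(e^{tN_n(B)})$ has no zeros in the disc $|t|\le1/(20K^2)$. The cumulants $\kappa_m$ of $N_n(B)$ satisfy
\[|\kappa_m|\le500K\,m!\,(20K^2)^{m-2}\,\var\,N_n(B),\qquad m\ge2.\]
\end{theo}
\begin{prof}
Take $\lambda=0$ in Lemma \ref{pert}. By construction, $L_0(-\infty)$ is continuous in $t$ and vanishes at $t=0$. So it is the analytic logarithm of $\E(e^{tN})$. Apply Cauchy's estimates to \eqref{main}.
\end{prof}

The next lemma controls the characteristic function away from the origin.

\begin{lem}\label{far}
Assume \eqref{H} and let $0<t_1\le\pi$. There is $c>0$, depending only on $K$ and $t_1$, such that
\[|\E(e^{{\rm i}sN_n})|\le\exp(-c\sigma_n^2),\qquad t_1\le|s|\le\pi.\]
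\end{lem}
\begin{prof}
Let $B=\mathbb R$, so that $b_j=F_j\Fb_j$. Put $z=e^{{\rm i}s}$ and
\[\beta=2-2\cos(t_1/2),\qquad\delta=\frac{\beta}{34K},\qquad\lambda=\min\Big\{\frac{\beta\delta}4,\frac1{30000K^4}\Big\}.\]
Note that $|1+z|\le2-\beta$. Let $\chi_j$ and $w_j$ be the solutions of \eqref{psi} with parameters $({\rm i}s,0)$ and $(0,\lambda)$, respectively. Then $w_j>0$, and Lemma \ref{pert} gives
\begin{equation}\label{w}
|(\log w_j)'|\le3\lambda\gamma_j,\qquad w_{j-1}\ge\Big(1-\frac{\Fb_j}{2K}\Big)w_j,\qquad\E_uw_j(M_j)\le2w_j(u).
\end{equation}
We show by backward induction that
\[|\chi_j|\le w_j,\qquad|\chi_j'|\le4\gamma_jw_j.\]
This is clear for $j=n$. If it holds for $j$, then \eqref{der}, Lemma \ref{step}(i) and \eqref{w} give
\[|\chi_{j-1}'|\le(4F_j\gamma_j+2f_j)w_j=(4\gamma_{j-1}-2f_j)w_j\le4\gamma_{j-1}w_{j-1}.\]

If $b_j(u)=0$, then $|\chi_{j-1}(u)|\le w_{j-1}(u)$ by the triangle inequality. Otherwise choose $u^*>u$ with $F_j(u^*)-F_j(u)=\delta b_j(u)$. For $u\le x\le u^*$, Lemma \ref{step}(ii) gives $g_j(u)-g_j(x)\le-K\log(1-\delta)\le2K\delta$. Hence
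\[(1-K\delta)w_j(u)\le w_j(x)\le2w_j(u),\qquad|\chi_j(x)-\chi_j(u)|\le16K\delta\,w_j(u).\]
It follows that
\[|\chi_j(u)+z\chi_j(x)|\le(2-\beta+16K\delta)w_j(u)\le w_j(u)+w_j(x)-\tfrac12\beta w_j(u).\]
We now pair part of the mass of non-records with the records that fall just above $u$:
\begin{align*}
\chi_{j-1}(u)&=(F_j(u)-\delta b_j(u))\chi_j(u)+\int_u^{u^*}(\chi_j(u)+z\chi_j(x))f_j(x)\dd x\\
&\quad+z\int_{u^*}^\infty\chi_jf_j\dd x.
\end{align*}
The first coefficient is nonnegative. Therefore
\begin{align*}
|\chi_{j-1}(u)|&\le\E_uw_j(M_j)-\tfrac12\beta\delta\,b_j(u)w_j(u)\\
&\le(1-\lambda b_j(u))\,\E_uw_j(M_j)\le w_{j-1}(u),
\end{align*}
and the induction is complete.

By Theorem \ref{var}(ii), $W_n\ge\sigma_n^2/(30K^3)$. So \eqref{main} yields
\[|\E(z^{N_n})|\le w_0(-\infty)\le\exp(-\lambda W_n+500K\lambda^2\sigma_n^2)\le\exp\Big(-\frac{\lambda\sigma_n^2}{60K^3}\Big).\]
\end{prof}

\section{Asymptotic results}

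Let $\Phi$ and $\phi$ be the standard normal cdf and density. The following bounds hold for each $n$, so they also apply to triangular arrays.

\begin{theo}\label{llt}
Assume \eqref{H}.
\begin{description}
\item (i) There is an absolute constant $C$ such that, for every Borel set $B$ for which $N=N_n(B)$ has mean $\mu$ and variance $\sigma^2>0$,
\[\sup_x\Big|\P\Big(\frac{N-\mu}{\sigma}\le x\Big)-\Phi(x)\Big|\le\frac{CK^3}{\sigma}.\]
\item (ii) There is a constant $C_K$, depending only on $K$, such that, whenever $\sigma_n>0$,
\[\sup_{k\in\mathbb Z}\Big|\P(N_n=k)-\frac1{\sigma_n}\phi\Big(\frac{k-\mu_n}{\sigma_n}\Big)\Big|\le\frac{C_K}{\sigma_n^2}.\]
\end{description}
\end{theo}
\begin{prof}
Let $\chi(s)=\E(e^{{\rm i}s(N-\mu)})$ and $t_1=1/(80000K^3)$. Summing the cumulant series with the bounds of Theorem \ref{zero}, we get, for $|s|\le t_1$,
\[\big|\log\chi(s)+\tfrac12\sigma^2s^2\big|\le20000K^3\sigma^2|s|^3\le\tfrac14\sigma^2s^2.\]
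Hence
\begin{equation}\label{near}
|\chi(s)-e^{-\sigma^2s^2/2}|\le20000K^3\sigma^2|s|^3e^{-\sigma^2s^2/4},\qquad|s|\le t_1.
\end{equation}
By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), the distance in (i) is at most
\[\frac1\pi\int_{-t_1}^{t_1}\frac{|\chi(s)-e^{-\sigma^2s^2/2}|}{|s|}\dd s+\frac{24}{\pi\sqrt{2\pi}\,\sigma t_1}.\]
Together with \eqref{near}, this proves (i).

For $B=\mathbb R$, Fourier inversion bounds $2\pi$ times the distance in (ii) by
\[\int_{|s|\le t_1}|\chi(s)-e^{-\sigma^2s^2/2}|\dd s+\int_{t_1\le|s|\le\pi}|\chi(s)|\dd s+\int_{|s|\ge t_1}e^{-\sigma^2s^2/2}\dd s.\]
The first term is $O(K^3\sigma^{-2})$ by \eqref{near}. The second is at most $2\pi e^{-c\sigma^2}$ by Lemma \ref{far}. The third is at most $2/(t_1\sigma^2)$.
\end{prof}

\begin{remark}{\rm
The order $1/\sigma$ in (i) is optimal, because $N$ is integer valued. Two examples show the role of \eqref{H}. In both, $\mathcal E$ is standard exponential.

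First, take exponential populations with means $K,1,1,\ldots$ and $B=(0,K]$. Let $n\to\infty$ and then $K\to\infty$. Given $X_1$, the count differs by at most 1 from a Poisson variable with mean $(K-X_1)_+$. So $N/K$ converges in law, with its first two moments, to $(1-\mathcal E)_+$. Thus $K^3$ cannot be replaced by any quantity that is $o(K)$.

Second, for $j\le n$, let $X_j$ be uniform on $[n,n+1]$ with probability $1/n$ and uniform on $[j-1,j]$ otherwise. These populations increase in the usual stochastic order, but $N_n/n$ converges in law to $\min\{\mathcal E,1\}$. So that order implies neither Poisson domination nor normal approximation.
}\end{remark}

For the rest of this section, \eqref{H} is assumed for the whole sequence. Integrating the hazard rates gives $\Fb_k\ge\Fb_j^K$ for $j<k$. In particular, every observation is almost surely exceeded later, and there are infinitely many records. Integrating \eqref{H} itself gives $\P(X_k>X_j)\ge1/(K+1)$.

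\begin{theo}\label{dich}
Under \eqref{H}, if
\begin{equation}\label{desc}
\sum_{j=1}^\infty\P(X_{j+1}<X_j)=\infty,
\end{equation}
then $\sigma_n\to\infty$ and $(N_n-\mu_n)/\sigma_n$ converges in law to $N(0,1)$. If the series converges, then almost surely all but finitely many observations are records, and no centering and scaling gives $N_n$ a nondegenerate normal limit.
\end{theo}
\begin{prof}
Suppose that $V_n$ is bounded. Then $\min\{p_j,1-p_j\}$ is summable. Since
\[p_{j+1}\ge\P(I_j=1,\,X_{j+1}>X_j)\ge\frac1{K+1}-(1-p_j),\]
for large $j$ the sequence $p_j$ cannot pass from near 1 to near 0. So either $\sum p_j<\infty$ or $\sum(1-p_j)<\infty$. The first is impossible because there are infinitely many records. The second contradicts \eqref{desc}. Thus \eqref{desc} implies $V_n\to\infty$, and Theorems \ref{var} and \ref{llt} apply.

If the series converges, the Borel--Cantelli lemma shows that the sequence is eventually increasing. From the next record on, every observation is a record. Hence $n-N_n$ has an almost surely finite limit, and the largest atom of $N_n$ does not tend to zero.
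\end{prof}

In Model 2, condition \eqref{desc} reads $\sum_j\theta_j/(\theta_j+\theta_{j+1})=\infty$.

We now turn to record times and values. Let $\omega$ be the supremum of the right endpoints of the $F_j$. For $u<\omega$, let $N^*(u)$ be the total number of record values not exceeding $u$. It is smaller than the first index $j$ with $X_j>u$, which has a geometric tail. So $N^*(u)$ has finite moments. Its mean
\[\Lambda(u)=\sum_{j=1}^\infty\int_{-\infty}^uf_j\prod_{i<j}F_i\dd x\]
is continuous and nondecreasing, with limits $0$ at $-\infty$ and $\infty$ at $\omega$. Define
\begin{align*}
k_n&=\max\{k:\mu_k\le n\},&\tau_n&=\sigma_{k_n},\\
u_n&=\max\{u:\Lambda(u)\le n\},&s_n^2&=\var\,N^*(u_n).
\end{align*}

\begin{theo}\label{times}
Under \eqref{H} and \eqref{desc}, each of
\[\frac{\mu_{T_n}-n}{\tau_n}\qquad\mbox{and}\qquad\frac{\Lambda(U_n)-n}{s_n}\]
converges in law to $N(0,1)$.
\end{theo}
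\begin{prof}
By Theorems \ref{var} and \ref{dich}, $\tau_n\to\infty$ and $\tau_n^2=O(n)$. Fix $x$ and let $l_n=\max\{l:\mu_l\le n+x\tau_n\}$. Then $\mu_{l_n}=n+x\tau_n+O(1)$, and Theorem \ref{var}(iii) gives $\var(N_{l_n}-N_{k_n})=O(\tau_n)=o(\tau_n^2)$. Hence $(N_{l_n}-\mu_{l_n})/\tau_n$ is asymptotically standard normal, and
\[\P(\mu_{T_n}\le n+x\tau_n)=\P(T_n\le l_n)=\P(N_{l_n}\ge n)\to\Phi(x).\]

For the values, Theorems \ref{var}(i) and \ref{llt}(i) extend to $N^*(u)$ and its increments, by letting the number of observations tend to infinity. Likewise, Lemmas \ref{mart} and \ref{step}(iv) give
\[4Ks_n^2\ge\sum_{j=1}^\infty\E\big(Q_{jn}(1-Q_{jn})\big),\qquad Q_{jn}=(F_j(u_n)-F_j(M_{j-1}))_+.\]
Since $u_n\to\omega$, Fatou's lemma gives $\liminf4Ks_n^2\ge\lim W_n$. This limit is infinite because $V_n\to\infty$. Thus $(N^*(u_n)-n)/s_n$ is asymptotically standard normal, and $s_n^2=O(n)$. Let $y_n=\max\{u:\Lambda(u)\le n+xs_n\}$. Then $\var(N^*(y_n)-N^*(u_n))=O(s_n)$, and as before
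\[\P(\Lambda(U_n)\le n+xs_n)=\P(N^*(y_n)\ge n)\to\Phi(x).\]
\end{prof}

\begin{remark}\label{source}{\rm
For identically distributed observations, $\Lambda=-\log\Fb_1$ and $s_n^2=n$, which is the classical result. For exponential populations with $\sum\theta_j^{-1}=\infty$, Section 5 of Amini and Nematollahi (2015) states that $(U_n-n)/\sqrt n$ is asymptotically standard normal. That normalization cannot hold in general, since $U_n/n\to2$ when $\theta_j\equiv2$. Theorem \ref{times} supplies a valid normalization when $\rho<\infty$ and \eqref{desc} holds.
}\end{remark}

\section{Broadening populations: an illustrative example}

Consider Model 2 with nondecreasing $(\theta_j)$. After the transformation $-\log\bar G$, we may assume that $X_j$ is exponential with mean $\theta_j$. The gap between $\mu_n$ and $\sigma_n^2$ is then controlled by the relative growth of the selected parameter,
\[\Gamma_n=1+\E\sum_{m=1}^{N_n-1}\Big(1-\frac{\theta_{[m]}}{\theta_{[m+1]}}\Big)\le1+\log\frac{\theta_n}{\theta_1}.\]

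\begin{theo}\label{poi}
In Model 2 with nondecreasing $(\theta_j)$,
\[0<\mu_n-\sigma_n^2\le\Gamma_n+\sqrt{8\mu_n\Gamma_n}.\]
If also $\theta_{j+1}/\theta_j\to1$, then $\sigma_n^2/\mu_n\to1$, and the total variation distance between the law of $N_n$ and the Poisson law with mean $\mu_n$ tends to zero.
\end{theo}
\begin{prof}
Here
\[\frac{d_j(x)}{f_j(x)}=1-\sum_{k=j+1}^n\frac{\theta_j}{\theta_k}\,\Fb_k(x)\prod_{j<i<k}F_i(x)\in[0,1].\]
The coefficient of $\theta_j/\theta_k$ is the probability that a record $x$ set at time $j$ is broken at time $k$. Therefore $\sum_j\E(I_jd_j(X_j)/f_j(X_j))=\Gamma_n$. In \eqref{def}, the squared terms thus sum to at most $\Gamma_n$. By the Cauchy--Schwarz inequality and \eqref{A2}, the other terms sum to at most $2\sqrt{2\mu_n\Gamma_n}$.

Now let $\theta_{j+1}/\theta_j\to1$. Since $\Fb_j=\theta_jf_j$ on $(0,\infty)$,
\begin{align*}
\log\frac{\theta_n}{\theta_1}\le\E\log\frac{M_n}{M_1}&=\sum_{j=2}^n\int_0^\infty G_{j-1}(x)\Fb_j(x)\,\frac{{\rm d}x}{x}\\
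&=\sum_{j=2}^np_j\,\E\Big(\frac{\theta_j}{X_j}\,\Big|\,I_j=1\Big).
\end{align*}
Given $I_j=1$, the density of $X_j/\theta_j$ is proportional to $e^{-y}\prod_{i<j}(1-e^{-y\theta_j/\theta_i})$. Deleting increasing factors can only increase the mean of $1/y$. Keep the last $r\ge1$ factors and let $j\to\infty$. By dominated convergence, the upper limit of the conditional means is at most the mean reciprocal of the maximum of $r+1$ independent standard exponentials. This tends to zero as $r\to\infty$. Since $\mu_n\to\infty$, we get $\Gamma_n=o(\mu_n)$, and so $\sigma_n^2/\mu_n\to1$.

By Theorem \ref{llt}(ii) and Stirling's formula, the point probabilities of the two laws differ by $o(\mu_n^{-1/2})$, uniformly on $|k-\mu_n|\le R\sqrt{\mu_n}$, for each fixed $R$. Outside this range each law has mass at most $R^{-2}$.
\end{prof}

For $\theta_j=j^\alpha$, $\alpha>0$, Krug (2007) reported simulations suggesting that $\sigma_n^2/\mu_n$ has a limit below 1 for both uniform and exponential populations. Corollary \ref{cor} shows that the ratio is below 1 for every $n$ in both cases. Theorem \ref{poi} shows that in the exponential case its limit is nevertheless 1. In that case we can also identify the limit law of the selected parameter.

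\begin{corollary}
In Model 2 with $\theta_j=j^\alpha$, $\alpha>0$, we have $\log k_n\sim\sqrt{2n/\alpha}$, and $\log(\theta_{[n]}/k_n^\alpha)$ converges in law to $N(0,\alpha/2)$.
\end{corollary}
\begin{prof}
We first verify the formula $p_j\sim\alpha(\log j)/j$ of Krug (2007). We have
\[p_j=\int_0^1\prod_{i<j}\big(1-y^{(j/i)^\alpha}\big)\dd y.\]
The function $S(w)=\int_0^1\exp\{-w(x^{-\alpha}-1)\}\dd x$ is decreasing, and $S(w)\sim1/(\alpha w)$ as $w\to\infty$. Comparison with a monotone Riemann sum shows that $\sum_{i<j}y^{(j/i)^\alpha}$ differs from $jyS(-\log y)$ by at most $y$. Substitute $y=s\alpha(\log j)/j$. For fixed $s$, the product tends to $e^{-s}$. For large $j$ and all $s\ge1$, it is at most $e^{-s/2}$, because then $-\log y\le\log j$. Dominated convergence gives the formula.

Thus $\mu_k\sim\frac\alpha2\log^2k$, which gives the asymptotics of $\log k_n$. By Theorem \ref{poi}, $\tau_n\sim\sqrt{\alpha/2}\,\log k_n$. For fixed $c>0$ it follows that
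\[\frac{\mu_{\lfloor ck_n\rfloor}-n}{\tau_n}\to\sqrt{2\alpha}\,\log c.\]
By Theorem \ref{times}, $\P(T_n\le ck_n)\to\Phi(\sqrt{2\alpha}\log c)$. Since $\theta_{[n]}=T_n^\alpha$, the result follows.
\end{prof}

\section{Concluding remarks}

Condition \eqref{H} does not cover every model of interest. It fails for a linear drift with Pareto errors, and for normal populations with a common variance whose means are not nondecreasing. Discrete populations need a separate treatment because of ties. The best power of $K$ in Theorem \ref{llt}(i) lies between 1 and 3, and we have not determined it. We also do not know whether, under $({\rm H}_1)$, the counts in disjoint sets of levels are negatively associated.

\end{document}
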